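# Round-Trip Times Govern Accelerated Optimization with Random Pairwise Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a sum of smooth and strongly convex functions held by the nodes of a network whose edges are activated one at a time, independently at random. The known accelerated guarantees for general networks, starting with that of ESDACD (Hendrikx, Bach and Massoulié, 2019), multiply an averaging time by the square root of a condition number. We show that this product is not the true cost. For every graph, sampling distribution and family of local constants, we reach precision $\epsilon$ in $\tilde O(\mathcal T_r\ln\epsilon^{-1})$ iterations. Here $\mathcal T_r$ is the maximum, over sets of nodes $A$, of the expected round-trip time from a root $r$ to $A$, multiplied by the square root of the share of the condition number that $A$ carries. This rate is never below that of ESDACD by more than logarithmic factors, however ESDACD is tuned. It can be larger by a factor of order $\sqrt n$, up to logarithms, even on almost regular graphs. A lower bound matches it up to logarithmic factors on every tree, and on every graph when the smoothness of the root is unrestricted.

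## 1. Introduction

When a dataset is spread over $n$ machines, training a model amounts to minimizing $\sum_i f_i$, where only machine $i$ can evaluate $f_i$. With synchronous rounds, the worst-case communication cost of this problem is well understood (Scaman et al., 2017). Less is known in the randomized model of Boyd et al. (2006), where each iteration activates one random edge.

In this model, Hendrikx et al. (2019) introduced ESDACD, an accelerated coordinate descent on the dual problem. Its rate depends on a spectral gap, on effective resistances and on the local constants. Even et al. (2020, 2021) replaced its shared iteration counter by a clock. Nabli and Oyallon (2023) used primal gradients and reduced their number. These works keep the same communication bound, which for equal local constants is $\sqrt\kappa$ times the cost of accelerated averaging. Multi-consensus methods (Ye et al., 2023) replace the local condition number $\kappa$ by the global one, but they still average over the whole network at each accelerated step.

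On a star, this product can be avoided. Accelerated variance reduction needs $O(n+\sqrt{n\kappa})$ exchanges per halving of the error, rather than $n\sqrt\kappa$ (Allen-Zhu, 2017; Lan and Zhou, 2018). The argument does not carry over to general networks. A request and its answer must then cross several random edges, and the nodes that answer quickly form a biased and strongly correlated sample.

We show that it is enough to know how long it takes to get an answer from *some* node of each set. Theorem 1 gives a rate in terms of these round-trip times, and Theorem 3 gives the corresponding lower bound. The main step is Theorem 2: on any network, waiting $b$ times longer divides the bound on the variance of a suitable gradient estimator by $b^2$. Independent repetition would only divide it by $b$.

Several ingredients are borrowed. The outer loop combines the negative momentum of Allen-Zhu (2017) with the nested gradient differences of Zhou et al. (2018). Querying parts of an objective at different frequencies goes back to gradient sliding (Lan, 2016). Routing through a pivot node is used with deterministic delays by Scaman et al. (2017) and Tyurin and Richtárik (2024). The hard function is that of Nesterov (2004), split between two groups of nodes as in Arjevani and Shamir (2015) and Scaman et al. (2017).

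## 2. Model

The network is a connected graph $\mathcal G=(V,E)$ with $n\ge2$ nodes. The function $f_i$ is defined on a real Hilbert space. It is $\sigma_i$-strongly convex and $L_i$-smooth, with $0\le\sigma_i<L_i$. We write
$$\sigma=\sum_{i\in V}\sigma_i,\qquad \ell_i=L_i-\sigma_i,\qquad \ell(A)=\sum_{i\in A}\ell_i .$$
We assume $\sigma>0$ and denote by $x^*$ the minimizer of $\sum_if_i$.

Each iteration draws an edge $e$ with probability $p_e>0$, independently of the past. Its endpoints exchange vectors that they computed beforehand. We count iterations and not local computations. All nodes know $\mathcal G$, $p$ and the constants. As in ESDACD, they generate the schedule from a common seed.

We use the seed to separate successive iterations by independent exponential times of mean one. The edges then fire as independent Poisson processes of rates $p_e$. Rates in time and rates in iterations agree up to constants. In one direction, a bound $(1-\theta)^k$ after $k$ iterations gives $\exp(-\theta t)$ at time $t$. In the other, $k$ iterations cover the time $k/2$ except with probability at most $\exp(-k/6)$, and in that case the nodes can output $0$.

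A *walk* follows activations in increasing order of time, and may wait at nodes. Let $T(i,i')$ be the earliest arrival time at $i'$ of a walk that starts from $i$ at time $0$. By time reversal, $T(i,i')$ and $T(i',i)$ have the same law.

Fix a *root* $r$ and let $d(i)=\mathbb E\,T(r,i)$. A *round trip* is a walk from $r$ to $r$. Let $\tau_r(A)$ be the expected completion time of the earliest round trip that visits $A$. Our parameter is
$$\mathcal T_r=\max_{\emptyset\ne A\subseteq V\setminus\{r\}}\ \tau_r(A)\sqrt{1+\frac{\ell(A)}{\sigma}} .\tag{1}$$
Since $\tau_r(A)\le2\min_{i\in A}d(i)$, we have
$$\mathcal T_r^2\le4\max_id(i)^2+\frac4\sigma\sum_i\ell_i\,d(i)^2.\tag{2}$$
This bound can be very loose, because a large set may answer long before any given one of its nodes does.

Let $\ell=\ell(V\setminus\{r\})$, and let $\ell_{\min}$ and $\ell_{\max}$ be the extreme values of $\ell_i$ over $i\ne r$. We set
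$$v_*=\sigma+\ell_{\min},\qquad \Lambda=\ln\Big(2n\,\frac{\sigma+\ell_{\max}}{\sigma+\ell_{\min}}\Big).$$
If the $\ell_i$ are within a polynomial factor of each other, then $\Lambda=O(\ln n)$, whatever the condition number. Unless stated otherwise, $C$ and $O(\cdot)$ denote universal constants.

## 3. Algorithm

Algorithm 1 describes the optimization method in terms of abstract gradient queries. Algorithm 2 shows how the network answers them.

### 3.1 Problem derivation

The function $\phi_i=f_i-\frac{\sigma_i}2\|\cdot\|^2$ is convex and $\ell_i$-smooth. We split the objective as $\phi+\psi$, with
$$\phi=\sum_{i\ne r}\phi_i,\qquad\psi=\phi_r+\frac\sigma2\|\cdot\|^2 .$$
The root knows $\psi$ and accesses $\phi$ through two kinds of queries.

An *exact query* at $u$ returns $\nabla\phi(u)$. For $v>0$, a *$v$-query* at $(u,u')$ returns $\sum_{i\ne r}w_ig_i$, where $g_i=\nabla\phi_i(u)-\nabla\phi_i(u')$. The random weights $w_i$ are independent of the past and satisfy, for every family of vectors $(g_i)$,
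$$\mathbb E\,w_i=1,\qquad\mathbb E\Big\|\sum_{i\ne r}(w_i-1)g_i\Big\|^2\le v\sum_{i\ne r}\frac{\|g_i\|^2}{\ell_i}.\tag{3}$$

### 3.2 Formal algorithm

Let $J$ be the smallest positive integer with $4^J\ge(\sigma+\ell)/v_*$. For $0\le j\le J$, define
$$c_j=2^{-j},\qquad c=\sum_{j=0}^Jc_j,\qquad\alpha=\sqrt{\frac{\sigma}{2(\sigma+\ell)}},\qquad v_j=\frac{\sigma c_j^2}{12\alpha^2}.$$
Let $N$ be the smallest multiple of $2^J$ with $\alpha N\ge4(J+1)$. At level $j$, the steps $1,\dots,N$ are cut into consecutive *blocks* of length $2^j$.

> **Algorithm 1** (one epoch at the root, from $(y_0,z_0)$). For $k=1,\dots,N$:
>
> 1. For each level $j$ at which a block starts, set $(\tilde y_j,\tilde z_j)$ to the mean of $(y,z)$ over the previous block of that level. If $k=1$, set it to $(y_0,z_0)$.
> 2. Set $x_k=\big(\sum_jc_j\tilde y_j+\alpha z_{k-1}\big)/(c+\alpha)$. Write $u_0=x_k$, and $u_j=\tilde y_j$ for $j\ge1$.
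> 3. For each level $j$ at which a block starts, renew $G_j$. For $j<J$ it is a $v_j$-query at $(u_j,u_{j+1})$. For $j=J$ it is an exact query at $u_J$.
> 4. Set $z_k=\arg\min_z\ \psi(z)+\big\langle\sum_jG_j,z\big\rangle+\frac{\sigma}{2\alpha}\sum_jc_j\|z-\tilde z_j\|^2$.
> 5. Set $y_k=\big(\sum_jc_j\tilde y_j+\alpha z_k\big)/(c+\alpha)$.
>
> Return $(\bar y,\bar z)=\frac1N\sum_{k=1}^N(y_k,z_k)$ and broadcast $\bar z$.

Time is divided into windows of length $\Theta$, and one epoch is attempted in each, starting from $(0,0)$. An epoch that does not finish within its window is discarded. The estimate $\hat x_i(t)$ of node $i$ is the last $\bar z$ accepted in a completed window, or $0$ if there is none.

**Theorem 1.** *There is a universal constant $C$ with the following property. For every graph, distribution $p$, local constants and root $r$, the choice $\Theta=C\Lambda^{9/2}\mathcal T_r$ gives, for every node $i$ and time $t\geq 0$,*
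$$\mathbb E\|\hat x_i(t)-x^*\|^2\le2\Big(1+\frac\ell\sigma\Big)\|x^*\|^2\;2^{-t/\Theta}.$$
*Each message contains at most three vectors. The root stores $O(\Lambda)$ vectors. The other nodes store $O(1)$ vectors and only compute primal gradients.*

The bound does not involve $L_r$, and it allows some of the $\sigma_i$ to vanish. A part of the network that is slow to answer is charged only for the curvature that it holds.

*Proof.* An epoch divides a Lyapunov function by four in expectation. It makes $Nc_j$ queries at level $j$, and by Theorem 2 the cost of each is proportional to $1/c_j$. All levels therefore obey the same time bound. Appendix C gives the details. ∎

### 3.3 Practical algorithm

A $v$-query treats the nodes class by class. Let $A\subseteq V\setminus\{r\}$ be nonempty, and set $h=3\mathcal T_r\sqrt{\sigma/\ell(A)}$. For a finite set of activations $\omega\subset E\times[0,h]$, let $R(\omega)$ be the set of nodes of $A$ that lie on a round trip in $\omega$. Given positive scores $(a_i)_{i\in A}$, define
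$$W(\omega)=\sum_{i\in R(\omega)}a_i,\qquad X_i(\omega)=\frac{a_i\mathbf 1\{i\in R(\omega)\}}{1+W(\omega)},\qquad\pi_i=\int_1^2\mathbb E\,X_i(\omega_s)\,ds,$$
where $\omega_s$ is a Poisson process with rates $sp_e$. Lemma 2 in Appendix A selects the scores and a class $A'\subseteq A$ on which $\pi_i>0$.

> **Algorithm 2** (query of the class $A'$ with boost $b\ge1$).
>
> 1. Send the two query points to every node of the *core* $U=\{i:d(i)\le bh\}$. An edge is *outer* if it has an endpoint outside $U$.
> 2. Let $\Omega$ be the activations of outer edges during the next $2bh$ time units, with time rescaled to $[0,h]$.
> 3. For $s\in[1,2]$, build $\omega_s$ by keeping each point of $\Omega$ independently with probability $s/(2b)$, and adding independent fictitious activations at rates $sp_e$ on the other edges. For $i\in A'$, set
> $$w_i=\frac1{\pi_i}\int_1^2\mathbb E[X_i(\omega_s)\mid\Omega]\,ds .$$
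> 4. During the time stretch of step 2, each node with $w_i\ne0$ receives the query points and sends $w_ig_i$ to the core.
> 5. Add up the contributions at the root.

The process $\omega_s$ of step 3 has rates $sp_e$ on all edges, so $\mathbb E\,w_i=1$.

### 3.4 Communication schedule

The weights and the duration of each query depend on the schedule but not on the functions. Every node can therefore derive them from the seed.

The fictitious activations never have to carry a message. Suppose that $i\notin U$ and $w_i\ne0$. Then $i$ lies on a round trip in some $\omega_s$. Between the last visit to $U$ before $i$ and the first one after $i$, this round trip uses only outer edges, whose activations are real.

The two query points are flooded. To collect a sum, each node outside the destination forwards its running total once. It does so at the last activation from which it can still reach the destination before the end of the step. The receiver either belongs to the destination or has a later departure, so each contribution arrives exactly once. A node with $w_i\neq0$ receives the query points before it departs. Step 5 ends as soon as every node of $U$ has a walk to $r$. A message thus contains at most two points and one sum.

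## 4. Performances

### 4.1 Average time per query

**Theorem 2.** *For every $v>0$, a $v$-query can be answered in expected time $O\big(\Lambda^{5/2}\,\mathcal T_r\sqrt{\sigma/v}\big)$. An exact query or a broadcast takes expected time $O\big(\Lambda\,\mathcal T_r\sqrt{\sigma/v_*}\big)$.*

The proof is in Appendix A. It expands the variance according to the number of activations that interact. The boost multiplies the term of order $k$ by at most $b^{-k}$, so only the first-order term needs more work. Edges inside the core do not contribute to it. An activation of an outer edge matters only if a node outside the core is joined to the root by a walk, which has probability $O(1/b)$.

### 4.2 Lower bound

We use the black-box procedures of Scaman et al. (2017). Each node has a memory, initially $\{0\}$. Between activations it may add to its memory any number of linear combinations, gradients of $f_i$, and gradients of the conjugate of $f_i+\frac\beta2\|\cdot\|^2$, for $\beta\ge0$ with $\beta+\sigma_i>0$. At an activation, the two endpoints pool their memories. Outputs belong to the memory. The whole schedule may be known in advance. This class contains ESDACD and our algorithm.

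**Assumption 1.** *Every connected component $S$ of $\mathcal G-r$ satisfies $\ell(S)\le\frac23\ell(V)$.*

Every tree has such a root, namely a weighted centroid. On an arbitrary graph, the assumption holds as soon as $\ell_r\ge\ell/2$.

**Theorem 3.** *Under Assumption 1, there are quadratic functions with the prescribed constants, defined on square-summable sequences, such that every black-box procedure satisfies, at every node $i$,*
$$\limsup_{t\to\infty}\ -\frac1t\ln\mathbb E\|\hat x_i(t)-x^*\|^2\ \le\ \frac{C\ln(2+\sigma/\ell_{\min})}{\mathcal T_r}.$$

The proof is in Appendix B.1. Up to logarithmic factors, $1/\mathcal T_r$ is therefore the optimal rate on every tree rooted at a centroid, for all $p$ and all local constants. On every graph, it is the best rate that can be guaranteed independently of $L_r$.

### 4.3 Comparison to ESDACD

Assume that all $\sigma_i$ are positive. ESDACD has free edge weights $\mu_e^2>0$. Let $R_e$ be the effective resistance of $e$ for these conductances. Let $\sigma_A$ be the largest constant such that
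$$\sum_{e=\{i,j\}}\mu_e^2(x_i-x_j)^2\ge\sigma_A\min_m\sum_iL_i(x_i-m)^2\qquad\text{for all }x\in\mathbb R^V.\tag{4}$$
This is the best strong convexity constant of the dual that is valid over the function class. Theorem 1 of Hendrikx et al. (2019) implies that the expected dual gap after $k$ iterations is at most $2(1-\theta_E)^k$ times the initial gap, where
$$\theta_E^2=\min_{e=\{i,j\}}\frac{p_e^2\,\sigma_A}{\mu_e^4R_e\,(\sigma_i^{-1}+\sigma_j^{-1})}.\tag{5}$$

**Theorem 4.** *For every graph, distribution $p$, local constants and weights $\mu$,*
$$\min_r\mathcal T_r\le\frac{C\ln^2(2\sigma/\sigma_{\min})}{\theta_E},\qquad\text{where }\sigma_{\min}=\min_i\sigma_i .$$

The proof is in Appendix B.2. Thus Theorem 1 recovers the rate of every tuning of ESDACD up to logarithmic factors.

## 5. Examples

We take uniform sampling, $\sigma_i=1$ and $L_i=\kappa\ge2$. A *spider* is a hub with disjoint legs of fixed length $k$. The *star of cliques* is a hub joined by one edge to each of $m$ cliques of size $m$, so all its degrees are $m-1$ or $m$.

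The table gives the number of iterations per halving of the error, up to logarithmic factors and constants that depend on $k$. The first two columns are lower bounds on $1/\theta_E$ and on the cost of $\sqrt\kappa$ successive network-wide averages. The entries are derived in Appendix B.3.

| Network | ESDACD, best $\mu$ | $\sqrt\kappa$ averages | Theorem 1 |
|---|---|---|---|
| Complete binary tree | $n^{3/2}\sqrt\kappa$ | $n\sqrt\kappa$ | $n\sqrt\kappa$ |
| Spider | $n\sqrt\kappa$ | $n\sqrt\kappa$ | $n+n^{1-1/(2k)}\sqrt\kappa$ |
| Star of cliques | $n^{7/4}\sqrt\kappa$ | $n^{3/2}\sqrt\kappa$ | $n^{3/2}+n^{5/4}\sqrt\kappa$ |

Assumption 1 holds in all three cases, so the last column is optimal. For $k=1$ we recover the known rate of the star. The last two rows show that the gain cannot be obtained by putting a faster averaging routine into a multi-consensus method.

## 6. Conclusion

We obtained an accelerated rate for random pairwise communications that is expressed through round-trip times. It matches ESDACD up to logarithms on all networks, improves on it polynomially on some, and is optimal up to logarithms under Assumption 1.

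The result has three limits. We have not proved that $\min_r\mathcal T_r$ is a lower bound when no node satisfies Assumption 1. The logarithmic factors make the method slower than ESDACD on networks where the latter is already optimal. Finally, the method relies on a root, and we have not bounded the local cost of computing its weights.

## Appendix A. Detailed average time per query proof

This appendix proves Theorem 2. We begin with two elementary bounds.

**Lemma 1.**

*(i) If $T$ is $T(i,i')$, or the completion time of the earliest round trip through a set, then $\mathbb P(T\le t)\le t/\mathbb ET$.*

*(ii) If $d(i)\le\rho$ for all $i\in U$, then sending a vector from $r$ to all of $U$, or a sum from $U$ to $r$, takes expected time $O(\rho\ln(2n))$.*

*Proof.* A walk may wait at its origin, and disjoint time intervals are independent. Hence $\mathbb P(T>kt)\le\mathbb P(T>t)^k$. Summing over $k\ge0$ gives $\mathbb ET\le t/\mathbb P(T\le t)$, which is (i).

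For (ii), the durations are $\max_{i\in U}T(r,i)$ and $\max_{i\in U}T(i,r)$. By the same inequality, Markov's inequality and a union bound, each exceeds $2k\rho$ with probability at most $n2^{-k}$. ∎

We use two standard identities (Last and Penrose, 2017, Chapters 18 and 19). Let $\omega_s$ be a Poisson process of finite intensity $s\nu$. Let $F$ be bounded and measurable, with values in a Euclidean space, and write $\Delta_\zeta F(\omega)=F(\omega\cup\{\zeta\})-F(\omega)$. With $\operatorname{Var}F=\mathbb E\|F-\mathbb EF\|^2$,
$$\operatorname{Var}F(\omega_s)=\sum_{k\ge1}\frac{s^k}{k!}\int\big\|\mathbb E\,\Delta_{\zeta_1}\cdots\Delta_{\zeta_k}F(\omega_s)\big\|^2\,d\nu^{\otimes k},\tag{6}$$
$$\frac d{ds}\mathbb EF(\omega_s)=\int\mathbb E\,\Delta_\zeta F(\omega_s)\,\nu(d\zeta).\tag{7}$$
Below, $\nu$ is the product of $p$ and Lebesgue measure on $[0,h]$. In the notation of Section 3.3, define
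$$I_i=\int_1^2s\int\mathbb E\,|\Delta_\zeta X_i(\omega_s)|\,\nu(d\zeta)\,ds .$$

**Lemma 2.** *There are scores $(a_i)_{i\in A}$ and a set $A'\subseteq A$ with $\ell(A')\ge\ell(A)/4$ such that, for all $i\in A'$,*
$$\pi_i\ge\frac{\ell_i}{8\ell(A)},\qquad I_i\le32\ln(n+1)\,\frac{\ell_i}{\ell(A)} .$$

*Proof.* Choose $a$ to maximize
$$\sum_{i\in A}\frac{\ell_i}{8\ell(A)}\ln a_i-\int_1^2\mathbb E\ln\big(1+W(\omega_s)\big)\,ds\qquad\text{over }[1,n+1]^A .$$
The derivative with respect to $\ln a_i$ is $\frac{\ell_i}{8\ell(A)}-\pi_i$. Therefore $\pi_i\ge\frac{\ell_i}{8\ell(A)}$ when $a_i<n+1$, and $\pi_i\le\frac{\ell_i}{8\ell(A)}$ when $a_i>1$. In particular, $\sum_{a_i>1}\pi_i\le1/8$.

Let $B=\{i:a_i=n+1\}$, and suppose that $\ell(B)\ge\ell(A)/2$. By (1),
$$\tau_r(B)\le\mathcal T_r\sqrt{2\sigma/\ell(A)}\le h/2 .$$
So $R(\omega_s)$ meets $B$ with probability at least $1/2$ for every $s\ge1$. On this event, the nodes of $R(\omega_s)$ with $a_i>1$ have total score at least $n+1$, and the others have total score at most $n$. Thus $\sum_{a_i>1}X_i\ge1/2$ on this event. This gives $\sum_{a_i>1}\pi_i\ge1/4$, a contradiction. Hence $\ell(B)<\ell(A)/2$.

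Adding an activation $\zeta$ can only enlarge $R$. Put $\delta=\Delta_\zeta W\ge0$. The new nodes gain $\delta/(1+W+\delta)$ in total, and the old ones lose at most that much. So
$$\sum_i|\Delta_\zeta X_i|\le\frac{2\delta}{1+W+\delta}\le2\,\Delta_\zeta\ln(1+W).\tag{8}$$
By (7), and since $s\le2$,
$$\sum_iI_i\le4\int_1^2\frac d{ds}\mathbb E\ln\big(1+W(\omega_s)\big)\,ds\le4\ln\big(1+n(n+1)\big)\le8\ln(n+1).$$
The nodes that violate the second inequality of the lemma therefore have total $\ell$-weight at most $\ell(A)/4$. Removing them and $B$ from $A$ leaves the set $A'$. ∎

**Lemma 3.** *Let $\Gamma=\ell(A)\sum_{i\in A'}\|g_i\|^2/\ell_i$. The output $Y=\sum_{i\in A'}w_ig_i$ of Algorithm 2 satisfies*
$$\mathbb E\|Y\|^2\le8\Gamma,\qquad\operatorname{Var}Y\le\frac{2^{15}\ln(n+1)}{b^2}\,\Gamma .$$
*The expected duration of Algorithm 2 is $O(bh\ln(2n))$.*

*Proof.* The duration follows from Lemma 1(ii). Set
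$$F=\sum_{i\in A'}\frac{X_ig_i}{\pi_i},\qquad Y_s(\Omega)=\mathbb E[F(\omega_s)\mid\Omega],$$
so that $Y=\int_1^2Y_s\,ds$. Since $\sum_iX_i\le1$, Jensen's inequality and Lemma 2 give
$$\mathbb E\|Y\|^2\le\int_1^2\mathbb E\|F(\omega_s)\|^2ds\le\sum_{i\in A'}\frac{\|g_i\|^2}{\pi_i}\le8\Gamma.\tag{9}$$

Let $\nu_o$ be the restriction of $\nu$ to outer edges, and let $\eta=s/(2b)\le1/b$. The process $\Omega$ has intensity $(s/\eta)\nu_o$. A point added to $\Omega$ survives in $\omega_s$ with probability $\eta$. Hence, for points on outer edges,
$$\mathbb E\,\Delta_{\zeta_1}\cdots\Delta_{\zeta_k}Y_s(\Omega)=\eta^k\,\mathbb E\,\Delta_{\zeta_1}\cdots\Delta_{\zeta_k}F(\omega_s).$$
We apply (6) to $Y_s$, and then to $F$ to bound the terms with $k\ge2$:
$$\begin{aligned}\operatorname{Var}Y_s&=\sum_{k\ge1}\frac{\eta^ks^k}{k!}\int\big\|\mathbb E\,\Delta_{\zeta_1}\cdots\Delta_{\zeta_k}F(\omega_s)\big\|^2d\nu_o^{\otimes k}\\&\le\frac sb\int\|\mathbb E\,\Delta_\zeta F(\omega_s)\|^2\,\nu_o(d\zeta)+\frac1{b^2}\mathbb E\|F(\omega_s)\|^2.\end{aligned}\tag{10}$$

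Fix a point $\zeta$ on an outer edge, and an endpoint $i_0\notin U$ of that edge. If adding $\zeta$ changes $R$, then some round trip uses $\zeta$. This round trip is at $i_0$ either just before or just after $\zeta$. So $\omega_s$ itself contains a walk from $r$ to $i_0$, or one from $i_0$ to $r$. By Lemma 1(i), each of these events has probability at most $sh/d(i_0)\le2/b$.

With the first inequality of (8), this yields $\sum_i\mathbb E|\Delta_\zeta X_i|\le8/b$. By the Cauchy–Schwarz inequality,
$$\|\mathbb E\,\Delta_\zeta F\|^2\le\frac8b\sum_{i\in A'}\mathbb E|\Delta_\zeta X_i|\,\frac{\|g_i\|^2}{\pi_i^2}.$$
We insert this in (10), integrate over $s$, and use (9) and Lemma 2:
$$\operatorname{Var}Y\le\int_1^2\operatorname{Var}Y_s\,ds\le\frac8{b^2}\sum_{i\in A'}\frac{I_i\|g_i\|^2}{\pi_i^2}+\frac{8\Gamma}{b^2}\le\frac{2^{14}\ln(n+1)+8}{b^2}\,\Gamma .\qquad∎$$

*Proof of Theorem 2.* Applying (1) to singletons gives $d(i)\le\mathcal T_r\sqrt{\sigma/v_*}$ for all $i$. The claim on exact queries and broadcasts follows from Lemma 1(ii).

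Start from $A=V\setminus\{r\}$. While $\ell(A)>v_*$, extract the class $A'$ of Lemma 2 and replace $A$ by $A\setminus A'$. Each extraction removes at least a quarter of the weight. We obtain $O(\Lambda)$ classes and a remainder $A_0$ with $\ell(A_0)\le v_*$. We query them one after the other.

For a class $A'$ extracted from $A$, let $b^2=2^{15}\ln(n+1)\ell(A)/v$.

- If $b\ge1$, run Algorithm 2 with boost $b$.
- If $b<1$, then with probability $b^2$ run it with boost $1$ and divide the result by $b^2$. Otherwise return $0$ at no cost.

In both cases the estimate is unbiased. By Lemma 3, its variance is at most $v\sum_{i\in A'}\|g_i\|^2/\ell_i$, and its expected duration is
$$O(bh\ln(2n))=O\big(\Lambda^{3/2}\mathcal T_r\sqrt{\sigma/v}\big).$$

For the remainder, let $\beta=\min(1,v_*/v)$. With probability $\beta$, compute $\sum_{i\in A_0}g_i$ exactly and divide it by $\beta$. Otherwise return $0$. The variance is
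$$(\beta^{-1}-1)\Big\|\sum_{i\in A_0}g_i\Big\|^2\le v\sum_{i\in A_0}\frac{\|g_i\|^2}{\ell_i}.$$
Since $\beta\le\sqrt{v_*/v}$, the expected duration is $O(\Lambda\mathcal T_r\sqrt{\sigma/v})$.

Every step ends at a stopping time of the activation process. The weights of the different classes are thus independent of each other and of the past. Their variances add up, which gives (3). Summing the durations over the classes completes the proof. ∎

## Appendix B. Execution speed comparisons

### B.1 Comparison with black-box procedures

We prove Theorem 3. Let $A$ attain the maximum in (1). Starting from the components of $\mathcal G-r$, merge two groups whenever their union has weight at most $\frac23\ell(V)$. At most two groups remain, because the two lightest of any three can be merged. One of them, $S$, contains at least half of the weight of $A$.

Set $A_1=A\cap S$ and $B=V\setminus S$. Both have weight at least $\ell(A)/3$. Moreover $\tau:=\tau_r(A_1)\ge\tau_r(A)$, and $r$ is the only node of $B$ adjacent to $S$.

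*The functions.* Let $\lambda=\ell(A)/6$ and
$$Q_1(x)=\frac12\sum_{m\text{ odd}}(x_m-x_{m+1})^2,\qquad Q_2(x)=\frac12(x_1-1)^2+\frac12\sum_{m\ge2\text{ even}}(x_m-x_{m+1})^2 .$$
Take $\phi_i=\lambda\ell_iQ_1/\ell(A_1)$ on $A_1$, $\phi_i=\lambda\ell_iQ_2/\ell(B)$ on $B$, and $\phi_i=0$ elsewhere. The Hessians of $Q_1$ and $Q_2$ lie between $0$ and $2I$. So $f_i=\phi_i+\frac{\sigma_i}2\|\cdot\|^2$ has the prescribed constants.

The minimizer is $x^*_m=q^m$, where $q\in(0,1)$ solves $\lambda(1-q)^2=\sigma q$. Its distance to the span $H_m$ of the first $m$ coordinates is $q^m\|x^*\|$.

*Progress.* Local operations preserve $H_m$ for even $m$ on $A_1$, for odd $m$ on $B$, and for every $m$ elsewhere. Let $t_0=0$, and let $t_{k+1}$ be the completion time of the earliest round trip through $A_1$ that starts after $t_k$. We show by induction that all memories lie in $H_{2k}$ up to and including the exchange at time $t_k$.

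This is clear for $k=0$. After $t_k$, call a node of $S$ *reached* once a walk that left $r$ after $t_k$ has arrived at it. Call it *marked* once such a walk has arrived after visiting $A_1$, possibly at that node itself. Until $r$ meets a marked node, every exchange and every local operation preserves the following properties:

- Unreached nodes of $S$ have their memory in $H_{2k}$.
- Nodes of $B$, and reached but unmarked nodes, have their memory in $H_{2k+1}$. Nodes of the latter kind are outside $A_1$.
- Marked nodes have their memory in $H_{2k+2}$.

The root first meets a marked node at time $t_{k+1}$, which completes the induction.

*The rate.* Let $N_t=\max\{k:t_k\le t\}$. The increments $t_{k+1}-t_k$ are independent and identically distributed. By Lemma 1(i), each exceeds $\tau/2$ with probability at least $1/2$. At most $2t/\tau$ such long increments are completed by time $t$. So $N_t+1$ is at most the index of the $(\lfloor2t/\tau\rfloor+1)$-th long increment, and $\mathbb E(N_t+1)\le4t/\tau+2$. By Jensen's inequality,
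$$\mathbb E\|\hat x_i(t)-x^*\|^2\ge\|x^*\|^2\,\mathbb E\,q^{4(N_t+1)}\ge\|x^*\|^2\,q^{8+16t/\tau}.$$
Finally, $q+q^{-1}=2+\sigma/\lambda$ implies
$$\ln\frac1q\le\min\Big\{\sqrt{\sigma/\lambda},\ \ln(2+\sigma/\lambda)\Big\}\le\frac{C\ln(2+\sigma/\ell_{\min})}{\sqrt{1+\ell(A)/\sigma}} .$$
Dividing by $\tau\ge\tau_r(A)$ proves the theorem. ∎

### B.2 Comparison with ESDACD

We prove Theorem 4. The rate (5) is invariant under scaling of $\mu$, so we may assume that $\sigma_A=1$. We use three known facts.

- *Sparsification* (Spielman and Srivastava, 2011; Tropp, 2012). Keep each edge independently with probability $q_e=\min\{1,C\mu_e^2R_e\ln(2n)\}$, and give it weight $\mu_e^2/q_e$. With probability at least $3/4$, the resulting Laplacian dominates half of the original one.
- *Embedding* (Bourgain, 1985). Every metric on $n$ points has a 1-Lipschitz embedding in Euclidean space that contracts distances by a factor $O(\ln(2n))$.
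- *Kirchhoff's formula.* The number $\mu_e^2R_e$ is the probability that $e$ belongs to the weighted random spanning tree.

Charging each edge of a rooted spanning tree to its child, the last fact gives $\sum_{e=\{i,j\}}\mu_e^2R_e\min(\sigma_i,\sigma_j)\le\sigma$.

*The second term of (2).* Give the edges independent exponential lengths $\xi_e$ of rates $p_e$, and let $\rho$ be the shortest-path metric. By memorylessness, $\rho(i,j)$ has the law of $T(i,j)$.

Keep $e$ when $\xi_e$ is below its quantile of order $q_e$. If $q_e\le1/2$, this quantile is at most $2q_e/p_e$. Otherwise we use $\mathbb E\xi_e^2=2/p_e^2$. In both cases, $\mathbb E[\xi_e^2;\,e\text{ kept}]\le16q_e^3/p_e^2$. Hence, by (5),
$$\mathbb E\sum_{e\text{ kept}}\frac{\mu_e^2}{q_e}\xi_e^2\le C\ln^2(2n)\sum_e\mu_e^2R_e\cdot\frac{\mu_e^4R_e}{p_e^2}\le\frac{C\sigma\ln^2(2n)}{\theta_E^2}.$$

When sparsification succeeds, we apply (4) to each coordinate of the embedding of $\rho$ and obtain
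$$\frac{\sum_{i,j}L_iL_j\,\rho(i,j)^2}{\sum_jL_j}\le C\ln^2(2n)\sum_{e\text{ kept}}\frac{\mu_e^2}{q_e}\xi_e^2 .$$
For each pair $(i,j)$, Lemma 1(i) shows that with probability at least $1/4$, sparsification succeeds and $\rho(i,j)\ge\frac12\mathbb ET(i,j)$. Taking expectations and choosing the best $j$ as the root, we find $r$ such that
$$\sum_iL_i\,d(i)^2\le C\sigma\ln^4(2n)/\theta_E^2 .$$

*The first term of (2).* Run ESDACD on the scalar functions $f_j(x)=\frac{\sigma_j}2x^2-\mathbf 1_{j=r}\,x$, for which $x^*=1/\sigma$. The dual gap equals $\frac12\sum_j\sigma_j(x_j-x^*)^2$, where the $x_j$ are the primal points attached to the dual iterate. It is initially at most $1/(2\sigma_r)$.

For $i\ne r$, we have $x_i=0$ before time $T(r,i)$, and the gap is then at least $\sigma_i/(2\sigma^2)$. The guarantee recalled in Section 4.3 therefore gives
$$\mathbb P\big(T(r,i)>t\big)\le2(\sigma/\sigma_{\min})^2\exp(-\theta_Et).$$
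So $d(i)\le C\ln(2\sigma/\sigma_{\min})/\theta_E$. Since $n\le\sigma/\sigma_{\min}$, the theorem follows from (2). ∎

### B.3 The three examples

*First two columns.* Let $e$ be a bridge whose smaller side has $n_e$ nodes. Then $R_e=\mu_e^{-2}$. Testing (4) on the indicator of that side gives $\sigma_A\le2\mu_e^2/(\kappa n_e)$. Hence $1/\theta_E\ge|E|\sqrt{\kappa n_e}$ for every $\mu$. A network-wide average must wait for $e$, which takes expected time $|E|$. The three graphs have $(|E|,n_e)$ of order $(n,n)$, $(n,1)$ and $(m^3,m)$, with $n\asymp m^2$ in the last case.

*Last column.* Here $\ell(A)/\sigma=(\kappa-1)|A|/n$.

On the binary tree, $\tau_r(A)$ is $\Omega(n)$ and $O(n\ln n)$ for every $A$.

On the spider, a given tip is visited by a round trip within time $t\le n$ with probability of order $(t/n)^{2k}$. Other nodes are visited with at least this probability, and different legs are independent. A set that meets $j$ legs therefore has $\tau_r(A)=O(nj^{-1/(2k)})$, by Lemma 1(i). A union bound shows that this order is attained by sets of tips. Maximizing $nj^{-1/(2k)}\sqrt{1+\kappa j/n}$ over $j$ gives the stated value.

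On the star of cliques, crossing a clique takes expected time $O(m^2\ln m)$. A round trip to a set that meets $j$ cliques requires one of the $j$ bridges to fire twice. The same argument gives $\tau_r(A)\asymp m^3/\sqrt j$. Maximizing $m^3j^{-1/2}\sqrt{1+\kappa j/m}$ over $j$ gives $m^3+m^{5/2}\sqrt\kappa$ up to a constant.

## Appendix C. Detailed rate proof

We prove Theorem 1. Define
$$D(y,x)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle,\qquad\Psi(y,z)=D(y,x^*)+\frac\sigma2\|z-x^*\|^2 .$$
The function $\Psi$ is convex and nonnegative.

**Lemma 4.** *At every step of Algorithm 1,*
$$(c+\alpha)\,\mathbb E\Psi(y_k,z_k)\le\sum_{j=0}^Jc_j\,\mathbb E\Psi(\tilde y_j,\tilde z_j).$$

*Proof.* Put $\gamma=\nabla\phi(x_k)-\nabla\phi(x^*)$ and $D_j=D(\tilde y_j,x_k)$. For $j<J$, let
$$\varepsilon_j=G_j-\nabla\phi(u_j)+\nabla\phi(u_{j+1}).$$
Then $\sum_jG_j=\nabla\phi(x_k)+\sum_{j<J}\varepsilon_j$. Note also that $\tilde z_0=z_{k-1}$.

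*The $y$-update.* The function $P(y)=D(y,x^*)-D(y,x_k)$ is affine with gradient $\gamma$, and $P(x^*)\le0$. By step 5,
$$(c+\alpha)P(y_k)\le\sum_jc_j\big(D(\tilde y_j,x^*)-D_j\big)+\alpha\langle\gamma,z_k-x^*\rangle .$$
We have $y_k-x_k=\frac\alpha{c+\alpha}(z_k-\tilde z_0)$. Since $\phi$ is $\ell$-smooth, $c\ge1$ and $\ell\alpha^2\le\sigma/2$,
$$(c+\alpha)D(y_k,x_k)\le\frac\sigma4\|z_k-\tilde z_0\|^2 .$$

*The $z$-update.* Take the inner product of the optimality condition of step 4 with $\alpha(z_k-x^*)$. Using $\nabla\psi(x^*)=-\nabla\phi(x^*)$ and the $\sigma$-strong convexity of $\psi$, we get
$$\begin{aligned}(c+\alpha)\frac\sigma2\|z_k-x^*\|^2\le{}&\frac\sigma2\sum_jc_j\big(\|\tilde z_j-x^*\|^2-\|z_k-\tilde z_j\|^2\big)\\&-\alpha\Big\langle\gamma+\sum_{j<J}\varepsilon_j,\ z_k-x^*\Big\rangle .\end{aligned}$$
Since $c_0=1$, the sum of these three inequalities yields
$$\begin{aligned}(c+\alpha)\Psi(y_k,z_k)\le{}&\sum_jc_j\Big(\Psi(\tilde y_j,\tilde z_j)-D_j-\frac\sigma4\|z_k-\tilde z_j\|^2\Big)\\&-\alpha\sum_{j<J}\langle\varepsilon_j,z_k-x^*\rangle .\end{aligned}\tag{11}$$

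*The noise.* The points $u_j$, $u_{j+1}$ and $\tilde z_j$ are constant on the current block of level $j$. They are determined before $G_j$ is queried. Hence $\mathbb E\langle\varepsilon_j,\tilde z_j-x^*\rangle=0$, and Young's inequality gives
$$-\alpha\,\mathbb E\langle\varepsilon_j,z_k-x^*\rangle\le\frac{\sigma c_j}4\,\mathbb E\|z_k-\tilde z_j\|^2+\frac{\alpha^2}{\sigma c_j}\,\mathbb E\|\varepsilon_j\|^2 .$$
Convexity and smoothness of the $\phi_i$ imply, for every $u$,
$$\sum_{i\ne r}\frac{\|\nabla\phi_i(u)-\nabla\phi_i(x_k)\|^2}{\ell_i}\le2D(u,x_k).$$
Moreover $D(u_j,x_k)\le D_j$ for all $j$, with equality when $j\ge1$. By (3), we thus have $\mathbb E\|\varepsilon_j\|^2\le4v_j\,\mathbb E(D_j+D_{j+1})$. With our choice of $v_j$,
$$\sum_{j<J}\frac{\alpha^2}{\sigma c_j}\mathbb E\|\varepsilon_j\|^2\le\sum_{j<J}\frac{c_j}3\,\mathbb E(D_j+D_{j+1})\le\sum_{j=0}^Jc_j\,\mathbb ED_j .$$
The negative terms of (11) absorb the noise, which proves the lemma. ∎

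*Proof of Theorem 1.* We first bound the progress of an epoch that is run to completion. By convexity of $\Psi$, for each level $j$,
$$\sum_{k=1}^N\Psi(\tilde y_j,\tilde z_j)\le2^j\,\Psi(y_0,z_0)+\sum_{k=1}^N\Psi(y_k,z_k),$$
where $(\tilde y_j,\tilde z_j)$ takes its value at step $k$. Summing Lemma 4 over $k$ therefore gives
$$\alpha\sum_{k=1}^N\mathbb E\Psi(y_k,z_k)\le(J+1)\,\Psi(y_0,z_0).$$
Since $\alpha N\ge4(J+1)$, we obtain $\mathbb E\Psi(\bar y,\bar z)\le\Psi(y_0,z_0)/4$.

We next bound its duration. We have $J=O(\Lambda)$ and $4^J\le4(\sigma+\ell)/v_*$. So $\alpha2^J\le\sqrt2$, and $\alpha N=O(\Lambda)$. A level $j<J$ makes $Nc_j$ queries, and $\sqrt{\sigma/v_j}=\sqrt{12}\,\alpha/c_j$. By Theorem 2, they take expected time
$$O\big(\alpha N\Lambda^{5/2}\mathcal T_r\big)=O\big(\Lambda^{7/2}\mathcal T_r\big).$$
Level $J$ makes $N2^{-J}\ge1$ exact queries. Since $2^{-J}\sqrt{\sigma/v_*}\le\sqrt2\,\alpha$, these and the final broadcast take expected time $O(\Lambda^2\mathcal T_r)$. An epoch thus lasts $O(\Lambda^{9/2}\mathcal T_r)$ in expectation.

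For $C$ large enough, Markov's inequality shows that an epoch is discarded with probability at most $1/4$. Different windows are independent and $\Psi\ge0$. So each window multiplies $\mathbb E\Psi$ by at most $\frac14+\frac14=\frac12$. We conclude with
$$\Psi(0,0)\le\frac{\ell+\sigma}2\|x^*\|^2\qquad\text{and}\qquad\|z-x^*\|^2\le\frac2\sigma\Psi(y,z).$$
The root keeps $O(1)$ vectors per level. The claims on messages and on the other nodes follow from Section 3.4. ∎
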